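# Uniform Interpolation with Distributed Knowledge: A Classification over the Modal Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform interpolant sums up everything that a formula implies about a chosen part of the vocabulary. This paper determines which epistemic logics with *distributed knowledge* have uniform interpolation, in the following setting. There are finitely many agents, each obeying one of the fifteen logics of the modal cube, and there is an operator for each group in a fixed family that contains the singletons. We prove that uniform interpolation holds if and only if, for every transitive or Euclidean agent, the groups containing that agent form a chain and consist of Euclidean agents. The criterion is the same when propositional common knowledge is added. In particular, when all groups are available, $\mathsf{K45}_n\mathbf D$, $\mathsf{KD45}_n\mathbf D$, $\mathsf{S5}_n\mathbf D$ and their propositional common knowledge versions have the property exactly when $n\le 2$. This refutes, for $n\ge3$, a theorem of Wang and Fang, and settles two cases that they left open. Finally, for every system in our setting, we identify the least expressive extension that is closed under the connectives and modalities and has uniform interpolation. It is the fragment of the $\mu$-calculus in which each recursion stays within the view of one transitive or Euclidean agent.

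**Contents.** 1 Introduction · 2 Preliminaries · 3 Uniform Interpolation and Tree Methods · 4 Uniform Interpolation with Fixed Points · 5 Uniform Interpolation without Fixed Points · 6 Uniform Interpolation with Propositional Common Knowledge · 7 Conclusion · A Deferred proofs

## 1 Introduction

A logic has *uniform interpolation* if an atom can always be removed from a formula without changing what the formula implies about the other atoms. In knowledge representation, this operation is called forgetting. We study it in logics with *distributed knowledge*, which describe what a group would know if its members pooled their information. We ask two questions: in which of these logics is forgetting always possible, and what must be added to the others?

Pitts [Pi92] established uniform interpolation for intuitionistic logic, and Ghilardi [Gh95] and Visser [Vi96] did so for $\mathsf K$. The property fails for $\mathsf{S4}$ and $\mathsf{K4}$ [GZ95, Bi07], and it transfers to fusions [Wo98]. Its Lyndon version, which also respects the polarity of atoms, is known for many logics of the modal cube [Ku20, GJK23]. Fang, Liu, and van Ditmarsch [FLD19] treated the standard multi-agent logics. Fixed points are closely involved. The $\mu$-calculus has uniform interpolation [DH00], and its interpolants can be obtained by deleting literals from disjunctive formulas [DL06]. Over transitive frames, bisimulation quantifiers and fixed points are equally expressive [DL08].

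Distributed knowledge [HM90, FHMV95] is interpreted by intersecting accessibility relations, and the matching notion of bisimulation is due to Roelofsen [Ro07]. Murai, Liu, and Sano [MLS26] prove Craig interpolation for its $\mathsf{K45}$, $\mathsf{KD45}$, and $\mathsf{S5}$ versions, with a condition on agents as well as atoms (see also [BFK25]). Su [Su26] proves uniform interpolation for atoms and agents in the $\mathsf K$, $\mathsf D$, and $\mathsf T$ versions, and proposes $\mathsf{S5}$ as the next case.

The closest work is that of Wang and Fang [WF26]. They prove uniform interpolation for $\mathsf K_n\mathbf D$, $\mathsf D_n\mathbf D$, and $\mathsf T_n\mathbf D$. They also state it, for every $n$, for $\mathsf{K45}_n\mathbf D$, $\mathsf{KD45}_n\mathbf D$, and $\mathsf{S5}_n\mathbf D$, with interpolants of depth $2k+1$ for formulas of depth $k+1$. They ask whether this depth is necessary. With propositional common knowledge, they leave $\mathsf{K45}_n\mathbf{DPC}$ and $\mathsf{KD45}_n\mathbf{DPC}$ open, and conjecture that the latter has the property.

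We show that their statement about the three Euclidean systems is false for $n\geq3$, and we replace it with an exact classification. Throughout, a *system* assigns a logic of the modal cube to each of finitely many agents and fixes a family of groups containing the singletons. We call it *hierarchical* if, for every transitive or Euclidean agent, the groups containing that agent form a chain and consist of Euclidean agents. Our results are the following.

- A system has uniform interpolation if and only if it is hierarchical. In that case it has uniform Lyndon interpolation, and agents can be forgotten too, provided that removing them from groups leaves groups or the empty set (Theorem 5.6).
- The same criterion holds with propositional common knowledge (Theorem 6.2). Hence $\mathsf{K45}_n\mathbf{DPC}$, $\mathsf{KD45}_n\mathbf{DPC}$, and $\mathsf{S5}_n\mathbf{DPC}$ have uniform interpolation exactly when $n\le2$.
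- In every system, a fragment that we call the *local $\mu$-calculus* has uniform Lyndon interpolation (Theorem 4.3). Every extension of the basic language that is closed under the connectives and modalities and has uniform interpolation expresses this fragment (Theorem 4.4). We also find the least such extensions with propositional and with full common knowledge (Theorems 4.3, 4.4, and 6.1).
- In the three Euclidean systems of [WF26] with $n\ge3$, a formula of depth two may have no uniform interpolant. When one exists, its least depth can be arbitrarily large (Propositions 5.2 and 5.3).

Several ideas come from earlier work. We realize intersections by unravelling, as in [FHV92]. Handling frame conditions by definable closure operations on trees, and thereby reducing forgetting to the $\mu$-calculus, follows French [Fr07]. We delete literals as in [DL06] and amalgamate by a variant of the bisimulation product [Ma98]. The connection between interpolants and fixed points appears in [DH00, DL08, KM18], and our counterexample adapts the familiar one for global axioms [LW11]. The new ingredients are a weight on paths that keeps recursion local, the resulting classification, and the treatment of propositional common knowledge.

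Section 2 fixes notation, and Section 3 develops the tools. Section 4 treats the fixed point languages. Section 5 gives the classification, and Section 6 adds propositional common knowledge. Section 7 concludes. Routine proofs are in the appendix.

## 2 Preliminaries

Fix a set $\mathcal A$ of $n\ge1$ agents and a countably infinite set $\mathcal P$ of atoms. A *literal* is an atom or a negated atom. A *minterm* of a finite $P\subseteq\mathcal P$ is a conjunction of one literal for each atom of $P$. For a relation $E$, we write $E^+$ and $E^*$ for its transitive and reflexive-transitive closures, and $\approx$ for $(E\cup E^{-1})^*$.

| Logic | Condition | $\mathrm{cl}(E)$ |
|---|---|---|
| $\mathsf K,\mathsf D$ | none | $E$ |
| $\mathsf T$ | reflexive | $E\cup\mathrm{Id}$ |
| $\mathsf{KB},\mathsf{DB}$ | symmetric | $E\cup E^{-1}$ |
| $\mathsf{TB}$ | reflexive, symmetric | $E\cup E^{-1}\cup\mathrm{Id}$ |
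| $\mathsf{K4},\mathsf{KD4}$ | transitive | $E^+$ |
| $\mathsf{S4}$ | reflexive, transitive | $E^*$ |
| $\mathsf{K5},\mathsf{KD5}$ | Euclidean | $E\cup\{(u,v)\mid u\approx v,\ u,v\in\operatorname{ran}E\}$ |
| $\mathsf{K45},\mathsf{KD45}$ | transitive, Euclidean | $\{(u,v)\mid u\approx v,\ v\in\operatorname{ran}E\}$ |
| $\mathsf{KB5}$ | symmetric, Euclidean | $\{(u,v)\mid u\approx v,\ u\in\operatorname{dom}E\cup\operatorname{ran}E\}$ |
| $\mathsf{S5}$ | equivalence | $\approx$ |

*Table 1: The modal cube. The second logic in a row also requires seriality.*

**Definition 2.1.** A *system* $\mathsf L$ consists of a logic from Table 1 for each agent, and a family $\mathcal G$ of nonempty subsets of $\mathcal A$ that contains all singletons. Members of $\mathcal G$ are called *groups*.

An agent is *deep* if its logic is in the last six rows, and *Euclidean* if its logic is in the last four. The system is *hierarchical* if, for every deep agent $i$, the groups containing $i$ form a chain under inclusion and all their members are Euclidean.

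An *$\mathsf L$-model* is a Kripke model $M=(S,(R_i)_{i\in\mathcal A},V)$ in which each $R_i$ meets the conditions of the logic of $i$. We put $R_B=\bigcap_{i\in B}R_i$. A *transition system* is a structure $N=(S,(R_B)_{B\in\mathcal G},V)$ whose relations are arbitrary. Every Kripke model is thus a transition system.

**Definition 2.2.** The language $\mathcal L_{\mathbf D}$ is given by
$$\phi::=p\mid\top\mid\neg\phi\mid\phi\wedge\phi\mid\mathbf D_B\phi\qquad(p\in\mathcal P,\ B\in\mathcal G),$$
where $\mathbf D_B$ is the box of $R_B$ and $\mathbf K_i=\mathbf D_{\{i\}}$. We consider the following extensions.

- $\mathcal L_{\mathbf C}$ adds $\mathbf C\phi$, where $\mathbf C$ is the box of $(\bigcup_iR_i)^+$.
- $\mathcal L_{\mathbf{PC}}$ adds $\mathbf C\beta$ for propositional $\beta$ only.
- $\mathcal L_\mu$ adds greatest fixed points $\nu x.\phi$, where the atom $x$ occurs only positively in $\phi$. Its fragment $\mathcal L^i_\mu$ uses only the modalities $\mathbf D_B$ with $i\in B$.

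Hats denote dual modalities, and $\mathcal P(\phi)$ is the set of free atoms of $\phi$. We write $\phi\vDash\psi$ and $\phi\equiv\psi$ for consequence and equivalence over pointed $\mathsf L$-models. On Kripke models, $\mathbf C\phi$ is expressed by $\nu x.\bigwedge_i\mathbf K_i(\phi\wedge x)$.

When all agents have the same logic, say $\mathsf{S5}$, and all nonempty sets are groups, $\mathcal L_{\mathbf D}$ and $\mathcal L_{\mathbf{PC}}$ give the logics $\mathsf{S5}_n\mathbf D$ and $\mathsf{S5}_n\mathbf{DPC}$ of [WF26].

**Definition 2.3.** The *local $\mu$-calculus* $\mathcal L_{loc}$ is the least set of formulas that contains $\top$ and the atoms and is closed under the Boolean connectives, the modalities $\mathbf D_B$, and the following rule:

- if $i$ is deep, $\alpha(q_1,\dots,q_m)\in\mathcal L^i_\mu$, and $\psi_1,\dots,\psi_m\in\mathcal L_{loc}$, then $\alpha(\psi_1,\dots,\psi_m)\in\mathcal L_{loc}$.

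Here $q_1,\dots,q_m$ are all the free atoms of $\alpha$, and substitution avoids capture. Members of $\mathcal L_{loc}$ are called *local*. The language $\mathcal L^{\mathbf{PC}}_{loc}$ is defined in the same way, with the formulas $\mathbf C\beta$, for propositional $\beta$, as additional starting formulas.

For example, $\nu x.(q\wedge\mathbf D_{\{1,2\}}x\wedge\mathbf D_{\{1,3\}}x)$ is local if agent 1 is deep. From now on a system $\mathsf L$ is fixed, and $\mathrm{cl}_i$ is the operation in the row of agent $i$.

**Fact 2.4.** If $R$ is Euclidean and $uRv$, then $v\in R(v)=R^2(v)=R^2(u)$. Hence $R_i^+=R_i\cup R_i^2$ for every deep agent $i$ in every $\mathsf L$-model.

**Fact 2.5.** The relation $\mathrm{cl}_i(E)$ contains $E$ and meets the condition in its row. It equals $E$ if $E$ meets that condition. A map that sends $E$ into $E'$ sends $\mathrm{cl}_i(E)$ into $\mathrm{cl}_i(E')$.

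## 3 Uniform Interpolation and Tree Methods

### 3.1 Uniform interpolation, simulation, and forgetting

**Definition 3.1 (Uniform Interpolation).** A language has *uniform interpolation* if, for every formula $\phi$ and atom $p$, it contains a formula $\theta$ with $\mathcal P(\theta)\subseteq\mathcal P(\phi)\setminus\{p\}$ such that
$$\phi\vDash\chi\iff\theta\vDash\chi$$
for all its formulas $\chi$ with $p\notin\mathcal P(\chi)$. Taking $\chi=\theta$ shows that $\phi\vDash\theta$.

Call $X\subseteq\mathcal A$ *admissible* if $B\cap X$ is a group or empty for every group $B$. The set $\mathcal A$ is admissible, and admissible sets are closed under intersection. If all nonempty sets are groups, then every set is admissible.

A *vocabulary* is a pair $\tau=(\Sigma,X)$ of a set of literals and an admissible set. Vocabularies are intersected componentwise. A formula of $\mathcal L_\mu$ is *in* $\tau$ if the free literals of its negation normal form belong to $\Sigma$ and its groups are subsets of $X$.

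**Definition 3.2.** A fragment of $\mathcal L_\mu$ has *uniform Lyndon agent interpolation* if the following holds within it. For all vocabularies $\tau_1,\tau_2$ and every $\phi$ in $\tau_1$, there is a consequence $\theta$ of $\phi$ in $\tau_1\cap\tau_2$ that implies every consequence of $\phi$ in $\tau_2$. It has *uniform Lyndon interpolation* if this holds for vocabularies with $X=\mathcal A$.

Both properties imply uniform interpolation.

**Definition 3.3.** Let $\tau=(\Sigma,X)$. We write $(M,s)\to_\tau(M',s')$ if there is a relation $\rho$ containing $(s,s')$ such that, for all $(u,u')\in\rho$ and all groups $B\subseteq X$:

- **Literals**: every literal of $\Sigma$ that is true at $u$ is true at $u'$;
- **Forth**: every $v\in R_B(u)$ is related by $\rho$ to some $v'\in R'_B(u')$;
- **Back**: for every $v'\in R'_B(u')$, some $v\in R_B(u)$ is related by $\rho$ to $v'$.

If $X=\mathcal A$ and $\Sigma$ consists of all literals over $\mathcal P\setminus Q$, we call $\rho$ a *collective $Q$-bisimulation*. We omit $Q$ when it is empty.

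**Lemma 3.4 (the Adequacy Lemma).** If $(M,s)\to_\tau(M',s')$, then every $\mathcal L_\mu$-formula in $\tau$ that is true at $s$ is true at $s'$.

Following [WF26], we call $\theta$ a *result of forgetting* $Q$ in $\phi$ if $\mathcal P(\theta)\subseteq\mathcal P(\phi)\setminus Q$, $\phi\vDash\theta$, and every pointed $\mathsf L$-model of $\theta$ is collectively $Q$-bisimilar to a pointed $\mathsf L$-model of $\phi$. A language is *closed under forgetting* if it contains such a result for every formula and every single atom. By iteration, the same then holds for finite $Q$. For the languages of Section 2, closure under forgetting implies uniform interpolation, by Lemma 3.4.

### 3.2 Tree models and weights

The *$\omega$-expansion* $\widehat N$ of a pointed transition system $(N,s)$ is the tree of all sequences
$$x=s\,(B_1,k_1,s_1)\cdots(B_m,k_m,s_m),\qquad k_j\in\mathbb N,\quad s_j\in R_{B_j}(s_{j-1}),\quad s_0=s.$$
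The node $x$ has the valuation of $\mathrm{last}(x)=s_m$, and its *label* is the word $B_1\cdots B_m$. The node $x\,(B,k,t)$ is a *$B$-child* of $x$, with *index* $k$. Let $E_i$ relate each node to its $B$-children for all $B\ni i$.

**Definition 3.5.** The *tree model* $T(N)$ has the nodes and valuation of $\widehat N$ and is pointed at the root. Its relation $R_i$ is $\mathrm{cl}_i(E_i)$. If the logic of $i$ requires seriality, we also add a loop at each node that has no successor in $\mathrm{cl}_i(E_i)$.

These loops preserve the conditions of Table 1. In the Euclidean case this is because a node without successors has no predecessors. So $T(N)$ is always an $\mathsf L$-model, and every $B$-child is an $R_B$-successor.

**Lemma 3.6 (the Projection Lemma).** Let $X$ be admissible and $M'$ an $\mathsf L$-model. Let $\pi$ be a partial map from $N$ to $M'$ that is defined at $s$. Suppose that for all $u\in\operatorname{dom}\pi$:

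1. if $v\in R_B(u)$ and $B\cap X\ne\varnothing$, then $v\in\operatorname{dom}\pi$ and $\pi(v)\in R'_{B\cap X}(\pi(u))$;
2. if $B'\subseteq X$ is a group and $v'\in R'_{B'}(\pi(u))$, then $v'=\pi(v)$ for some group $B\supseteq B'$ and some $v\in R_B(u)$.

Let $Y$ be the set of nodes of $T(N)$ all of whose label letters meet $X$. Then the map $x\mapsto\pi(\mathrm{last}(x))$ on $Y$ satisfies Forth and Back for all groups contained in $X$.

*Proof.* Let $i\in X$. The set $Y$ is closed under $E_i$ and $E_i^{-1}$, and by item 1 the map sends $E_i$ into $R'_i$. By Fact 2.5, it sends $\mathrm{cl}_i(E_i)$ into $\mathrm{cl}_i(R'_i)=R'_i$. If $i$ is serial, every node of $Y$ has an $E_i$-successor by item 2, so no loop is added on $Y$. Intersecting over the members of a group gives Forth. Item 2 gives Back, with a child as the witness. ∎

In particular, if $M$ is an $\mathsf L$-model, then $\mathrm{last}$ is a collective bisimulation between $T(M)$ and $M$.

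**Lemma 3.7 (the Amalgamation Lemma).** If pointed $\mathsf L$-models satisfy $(M_1,s_1)\to_{\tau_1\cap\tau_2}(M_2,s_2)$, then there is a pointed $\mathsf L$-model with $(M_1,s_1)\to_{\tau_1}(M,s)\to_{\tau_2}(M_2,s_2)$.

A deep agent can reach arbitrarily far down a tree model in one step, so the depth of a node is the wrong measure of distance. We use the following one.

**Definition 3.8.** A *block* is a nonempty word over $\mathcal G$ that has length one or whose letters share a deep agent. The *weight* $\mathrm{wt}(w)$ is the least number of blocks into which $w$ can be cut. The weight of a node is the weight of its label, and $T_{\le r}$ is the set of nodes of weight at most $r$.

Nonempty factors of blocks are blocks. Hence a factor of $w$ has weight at most $\mathrm{wt}(w)$, and cutting greedily from the left is optimal. Clearly $\mathrm{wt}(ww')\le\mathrm{wt}(w)+\mathrm{wt}(w')$. A *$w$-path*, for $w=B_1\cdots B_m$, follows $R_{B_1},\dots,R_{B_m}$ in turn. *Distance* in a Kripke model is the number of forward steps along $\bigcup_iR_i$.

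**Lemma 3.9.**

1. If a $w$-path leads from $u$ to $v$ in an $\mathsf L$-model, then so does a $w'$-path with $\mathrm{wt}(w')=\mathrm{wt}(w)$ and $|w'|\le2\,\mathrm{wt}(w)$.
2. In $T(N)$, every node within distance $r$ of the root lies in $T_{\le r}$.
3. The restriction of $T(N)$ to $T_{\le r}$ is determined by the subtree $T_{\le r}$, its valuation, and the set of groups $B$ for which each of its nodes has a $B$-child.

**Lemma 3.10.** Every local formula $\phi$ has a *radius* $r$ in the following sense. If $M$ is an $\mathsf L$-model and $Y$ contains all worlds within distance $r$ of $s$, then $M,s\vDash\phi$ iff $M{\restriction}Y,s\vDash\phi$.

### 3.3 Automata

An *automaton* has a finite set $Z$ of states, an initial state, and priorities $Z\to\mathbb N$. Each state $z$ has a transition $\Delta(z)$, which is an $\mathcal L_{\mathbf D}$-formula in negation normal form. States may occur in transitions as atoms, but only positively and under a modality.

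Acceptance on a transition system is defined by a game. At position $(z,u)$, Eve chooses a *marking* $m$, which assigns a set of worlds to each state and makes $\Delta(z)$ true at $u$. Adam then moves to some $(z',v)$ with $v\in m(z')$. A player who cannot move loses. Eve wins an infinite play if the largest priority seen infinitely often is even. The automaton accepts $(N,s)$ if Eve wins from the initial state at $s$.

Let $\nabla_B\Phi=\mathbf D_B\bigvee\Phi\wedge\bigwedge_{\phi\in\Phi}\hat{\mathbf D}_B\phi$. An automaton is *disjunctive over $P$* if each transition is a disjunction of formulas
$$\delta=a\wedge\bigwedge_{B\in\mathcal G}\nabla_BZ_B,\tag{1}$$
where $a$ is a minterm of $P$ and $Z_B\subseteq Z$. We use two published results.

**Fact 3.11 (Janin and Walukiewicz [JW95, JW96]).** For every monadic second-order sentence $\sigma$ about pointed transition systems with a finite set $P$ of atoms, there is a disjunctive automaton over $P$ that accepts $(N,s)$ iff $\widehat N\vDash\sigma$.

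**Fact 3.12 (see [AN01, Ve23]).** For each state $z$ of an automaton, some $\mathcal L_\mu$-formula holds exactly at those $u$ for which Eve wins from $(z,u)$. It uses only the literals and groups that occur in the transitions. Suppose the transitions of the states in $Z_0\subseteq Z$ mention only states in $Z_0$. Then formulas for the other states can be found by treating the members of $Z_0$ as atoms and substituting their formulas afterwards.

## 4 Uniform Interpolation with Fixed Points

### 4.1 Eliminating literals and agents

**Lemma 4.1 (the Construction Lemma).** Let $\phi\in\mathcal L_\mu$, and let $\tau=(\Sigma,X)$ be a vocabulary with $\Sigma$ finite. There is $\theta\in\mathcal L_\mu$ in $\tau$ such that

- $\phi\vDash\theta$;
- for every $\mathsf L$-model $(M',s')$ of $\theta$, there is an $\mathsf L$-model $(M,s)$ of $\phi$ with $(M,s)\to_\tau(M',s')$.

*Proof.* Let $P$ be a finite set containing the atoms of $\phi$ and $\Sigma$.

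**Step 1: an automaton for $\phi$.** The relations of $T(N)$ are definable in $\widehat N$ in monadic second-order logic, and $\mathcal L_\mu$ translates into that logic. By Fact 3.11, some disjunctive automaton $\mathbb A$ over $P$ accepts $(N,s)$ iff $T(N)\vDash\phi$. By Lemmas 3.4 and 3.6, $\mathbb A$ accepts every $\mathsf L$-model of $\phi$.

Delete every disjunct that mentions a state from which nothing is accepted. A winning strategy never marks such a state, so acceptance is unchanged. For each state $z$ that is still mentioned, fix a pointed transition system $N_z$ accepted from $z$.

**Step 2: the interpolant.** Obtain $\mathbb B$ from $\mathbb A$ by replacing each disjunct (1) with
$$\delta^\tau=a^\Sigma\wedge\bigwedge_{B'\in\mathcal G,\ B'\subseteq X}\nabla_{B'}\bigcup\{Z_B\mid B\cap X=B'\},$$
where $a^\Sigma$ keeps the literals of $a$ that belong to $\Sigma$. Let $\theta$ be the formula of $\mathbb B$. By Fact 3.12, it is in $\tau$.

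In a Kripke model, $\delta$ implies $\delta^\tau$ under every marking. The boxes hold because $Z_{B'}$ is part of the union, and the diamonds hold because $R_B\subseteq R_{B\cap X}$. So a winning strategy for $\mathbb A$ also wins for $\mathbb B$, and $\phi\vDash\theta$.

**Step 3: the model.** Fix a winning strategy for $\mathbb B$ on $(M',s')$. We build a transition system $N$ around a tree of *core nodes*. Each core node $x$ carries a partial play that follows the strategy and ends in a position $(z_x,\pi(x))$. The root carries the initial position.

At $x$, the strategy gives a marking $m$. Choose a disjunct $\delta$ of the transition of $z_x$ in $\mathbb A$ such that $\delta^\tau$ holds at $\pi(x)$ under $m$, and write it as in (1). Give $x$ a valuation that satisfies $a$. For each group $B$ and each $z\in Z_B$, do the following.

- If $B\cap X\ne\varnothing$, then for every $v\in R'_{B\cap X}(\pi(x))\cap m(z)$ add a new core node as a $B$-successor of $x$. It extends the play by $(z,v)$. At least one such $v$ exists, by $\delta^\tau$.
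- If $B\cap X=\varnothing$, add a fresh copy of $N_z$ and make its distinguished world a $B$-successor of $x$.

Then $\mathbb A$ accepts $N$. At $(z_x,x)$, Eve marks each successor with the state for which it was added, and this makes $\delta$ true. A play that stays in the core has the same states as a play that follows the fixed strategy. A play that leaves the core enters a copy of some $N_z$ in state $z$, and Eve wins from there. Hence $T(N)\vDash\phi$.

The map $\pi$ satisfies item 1 of Lemma 3.6 by construction. It satisfies item 2 by the boxes of $\delta^\tau$. A literal of $\Sigma$ that is true at $x$ occurs in $a^\Sigma$, so it is true at $\pi(x)$. Therefore $T(N)\to_\tau(M',s')$. ∎

**Lemma 4.2 (the Local Construction Lemma).** In Lemma 4.1, suppose that $\phi$ is local, and that $X=\mathcal A$ or $\mathsf L$ is hierarchical. Then $\theta$ can be chosen local.

*Proof.* Let $r$ be a radius of $\phi$, and keep $\mathbb A$ and $\mathbb B$ from above.

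**Step 1: counting blocks.** A *counter* is a pair $d=(k,I)$, where $0\le k\le r$ and $I$ is a set of deep agents. For a group $B$, put
$$d\cdot B=\begin{cases}(k,\ I\cap B)&\text{if }I\cap B\ne\varnothing,\\(k+1,\ \{i\in B\mid i\text{ deep}\})&\text{if }I\cap B=\varnothing\text{ and }k<r,\\\text{undefined}&\text{otherwise.}\end{cases}$$
Starting from $(0,\varnothing)$, this cuts a word greedily into blocks. So it is defined on $w$ iff $\mathrm{wt}(w)\le r$.

The automaton $\mathbb B^r$ has states $(z,d)$, with the priority of $z$, and starts with the counter $(0,\varnothing)$. The transition of $(z,d)$ is that of $z$ in $\mathbb B$, with each state $z'$ under $\nabla_{B'}$ replaced by $(z',d\cdot B')$, or by $\top$ if $d\cdot B'$ is undefined. Eve can ignore the counters, so $\mathbb B^r$ accepts whatever $\mathbb B$ accepts. In particular, it accepts every $\mathsf L$-model of $\phi$.

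**Step 2: $\mathbb B^r$ has a local formula in $\tau$.** When a counter changes, either $k$ grows, or $k$ stays the same and $I$ shrinks. So we can argue by induction, assuming local formulas in $\tau$ for all states whose counter comes later than $d=(k,I)$.

In the transitions of the states $(z,d)$, each conjunct $\nabla_{B'}(\cdots)$ with $d\cdot B'$ undefined or different from $d$ is then equivalent to a local formula in $\tau$. Replace it with a fresh atom. The remaining modalities have $d\cdot B'=d$, that is, $\varnothing\neq I\subseteq B'$. If $I=\varnothing$, no modality or state remains. Otherwise Fact 3.12 gives formulas of $\mathcal L^i_\mu$ for any $i\in I$. In both cases, substituting back gives local formulas in $\tau$. Let $\theta$ be the formula of the initial state.

**Step 3: two models.** Let $\mathbb B^r$ accept $(M',s')$. Repeat Step 3 of Lemma 4.1, with each core node $x$ also carrying a counter $d_x$. There is one new case, in which $B\cap X\ne\varnothing$ and $d_x\cdot(B\cap X)$ is undefined. In this case, for every $z\in Z_B$ and every $v\in R'_{B\cap X}(\pi(x))$, add a $B$-successor of $x$, called a *gate of type $(z,v)$*. If $Z_B\ne\varnothing$, such a $v$ exists, because $\hat{\mathbf D}_{B\cap X}\top$ holds at $\pi(x)$.

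Complete this structure in two ways.

- In $N_1$, identify each gate of type $(z,v)$ with the distinguished world of a fresh copy of $N_z$. As before, $\mathbb A$ accepts $N_1$, so $T(N_1)\vDash\phi$.
- In $N_2$, identify it with the world $v$ of a fresh copy of $M'$, and extend $\pi$ to these copies by the identity. As before, Lemma 3.6 gives $T(N_2)\to_\tau(M',s')$.

It remains to show that $T(N_2)\vDash\phi$. Let $w$ be the label of the path from the root to a gate, and let $w\cap X$ be obtained by intersecting each letter with $X$. By construction, $\mathrm{wt}(w\cap X)>r$.

We claim that $\mathrm{wt}(w)\ge\mathrm{wt}(w\cap X)$. This is trivial if $X=\mathcal A$. If $\mathsf L$ is hierarchical, the letters of a block of length at least two form a chain of groups of Euclidean agents. The smallest letter contains an agent of $X$. This agent is deep and belongs to every letter, so the block is still a block after intersecting with $X$. This proves the claim.

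Thus gates have weight greater than $r$. By Lemma 3.9(3), $T(N_1)$ and $T(N_2)$ have the same restriction to $T_{\le r}$. By Lemmas 3.9(2) and 3.10, they agree on $\phi$. ∎

**Theorem 4.3.** In every system, $\mathcal L_\mu$ and $\mathcal L_{loc}$ are closed under forgetting. Moreover, $\mathcal L_\mu$ has uniform Lyndon agent interpolation, and $\mathcal L_{loc}$ has uniform Lyndon interpolation. In a hierarchical system, $\mathcal L_{loc}$ has uniform Lyndon agent interpolation.

*Proof.* Let $\phi$ be in $\tau_1$. We may assume that $\tau_1$ has finitely many literals. Take $\theta$ from Lemma 4.1 or Lemma 4.2, applied to $\tau_1\cap\tau_2$.

Let $(M',s')$ be an $\mathsf L$-model of $\theta$. There is an $\mathsf L$-model of $\phi$ with $(M_1,s_1)\to_{\tau_1\cap\tau_2}(M',s')$. By Lemma 3.7, there is an $\mathsf L$-model with
$$(M_1,s_1)\to_{\tau_1}(M,s)\to_{\tau_2}(M',s').$$
By Lemma 3.4, $M,s\vDash\phi$, and so every consequence of $\phi$ in $\tau_2$ holds at $s'$.

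For forgetting $p$, let both vocabularies contain all agents. Give $\tau_1$ the literals over $\mathcal P(\phi)$, and give $\tau_2$ the literals over $\mathcal P\setminus\{p\}$. Then $(M,s)$ is the required collectively $\{p\}$-bisimilar model. ∎

### 4.2 No smaller language suffices

An *extension* is any language $\mathcal L\supseteq\mathcal L_{\mathbf D}$ that is closed under the Boolean connectives and the modalities $\mathbf D_B$. These have their usual meaning and add no atoms. Of the other formulas $\phi$ we assume only that $\mathcal P(\phi)$ is finite, and that the truth set of $\phi$ in an $\mathsf L$-model depends only on the frame and the valuation of $\mathcal P(\phi)$. We say that $\mathcal L$ *expresses* a formula if it contains an equivalent one.

**Theorem 4.4.** Every extension $\mathcal L$ with uniform interpolation expresses all of $\mathcal L_{loc}$. If $\mathcal L$ contains $\mathcal L_{\mathbf{PC}}$, it expresses all of $\mathcal L^{\mathbf{PC}}_{loc}$. If $\mathcal L$ is closed under $\mathbf C$, it expresses all of $\mathcal L_\mu$.

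*Proof.* Let $i$ be deep, and put $\Box\psi=\psi\wedge\mathbf K_i\psi\wedge\mathbf K_i\mathbf K_i\psi$. By Fact 2.4, $\Box$ is the box of $R_i^*$. We show the following by induction on $\alpha\in\mathcal L^i_\mu$: for all $\bar\psi$ in $\mathcal L$, some formula of $\mathcal L$ that uses only atoms of $\bar\psi$ is equivalent to $\alpha(\bar\psi)$. The first two assertions follow from this.

Only the case $\nu x.\alpha(x,\bar\psi)$ needs an argument. Let $p$ be fresh. By the inductive hypothesis, we may regard
$$\beta=p\wedge\Box(p\to\alpha(p,\bar\psi))$$
as a formula of $\mathcal L$. Let $\theta$ be a uniform interpolant of $\beta$ that omits $p$.

- Suppose $\nu x.\alpha(x,\bar\psi)$ holds at $s$. Interpreting $p$ by this fixed point makes $\beta$ true at $s$. So $\theta$ holds at $s$, and $\theta$ does not depend on $p$. Hence $\nu x.\alpha(x,\bar\psi)\vDash\theta$.
- Suppose $\beta$ holds at $s$. Then $\beta$, and therefore $\theta$, holds at every $p$-world of $R_i^*(s)$. The formula $\alpha(p,\bar\psi)$ is true at $s$, is monotone in $p$, and depends on $p$ only within $R_i^*(s)$. So $\alpha(\theta,\bar\psi)$ holds at $s$. By the inductive hypothesis, this consequence of $\beta$ is expressed in $\mathcal L$ without $p$. Hence $\theta\vDash\alpha(\theta,\bar\psi)$. Thus $\theta$ defines a post-fixed point in every $\mathsf L$-model, and $\theta\vDash\nu x.\alpha(x,\bar\psi)$.

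For the last assertion, use $\Box\psi=\psi\wedge\mathbf C\psi$ and let $\alpha$ range over $\mathcal L_\mu$. ∎

## 5 Uniform Interpolation without Fixed Points

### 5.1 Uniform interpolants may not exist

This subsection is independent of Sections 3.2–4. A *line model* has the worlds $\mathbb N\cup\{\infty\}$. The atom $q$ is false exactly at $0$, and all other atoms are false everywhere. At least one $R_i$ is universal. Every $R_i$ that is not universal is reflexive, and relates distinct worlds only if they are consecutive numbers.

**Lemma 5.1.** In a line model, every number $m>k$ agrees with $\infty$ on all $\mathcal L_{\mathbf C}$-formulas of modal depth at most $k$.

*Proof.* We use induction on $k$, and the case $k=0$ is clear. A modality for the universal relation, such as $\mathbf C$, gives the same value at all worlds. For any other modality, the only successor of $\infty$ is $\infty$. The successors of $m$ form a nonempty set of numbers greater than $k-1$, so the inductive hypothesis applies to them. ∎

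In the next two propositions, $n\ge3$, all nonempty sets are groups, and the agents all have the logic $\mathsf{K45}$, $\mathsf{KD45}$, or $\mathsf{S5}$. We write $\Box\psi=\psi\wedge\mathbf K_1\psi$, which is the box of $R_1^*$.

**Proposition 5.2.** The formula
$$\phi=p\wedge\Box\big(p\to q\wedge\mathbf D_{\{1,2\}}p\wedge\mathbf D_{\{1,3\}}p\big)$$
has no uniform interpolant omitting $p$ in $\mathcal L_{\mathbf D}$, $\mathcal L_{\mathbf{PC}}$, or $\mathcal L_{\mathbf C}$.

*Proof.* If $\phi$ holds at $s$, then the $p$-worlds of $R_1^*(s)$ satisfy $q$ and are closed under $R_{\{1,2\}}$ and $R_{\{1,3\}}$. So $\phi$ implies $\chi_m=(\mathbf D_{\{1,2\}}\mathbf D_{\{1,3\}})^mq$ for every $m$.

Consider the line model in which $R_2$ and $R_3$ are the equivalence relations with classes
$$R_2:\ \{0,1\},\{2,3\},\dots,\{\infty\},\qquad R_3:\ \{0\},\{1,2\},\{3,4\},\dots,\{\infty\},$$
and all other relations are universal. It is an $\mathsf{S5}$ model.

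Suppose $\theta$ is a uniform interpolant, of depth $k$. Making $p$ true exactly at $\infty$ makes $\phi$ true there. Since $\theta$ omits $p$, it holds at $\infty$ in the line model. By Lemma 5.1, it holds at $k+1$. But $\chi_{k+1}$ fails at $k+1$, since each pair of steps can decrease a positive number. This contradicts $\theta\vDash\chi_{k+1}$. ∎

**Remark.** For $n\ge3$, this refutes the uniform interpolation theorems for $\mathsf{K45}_n\mathbf D$, $\mathsf{KD45}_n\mathbf D$, $\mathsf{S5}_n\mathbf D$, and $\mathsf{S5}_n\mathbf{DPC}$ in Sections 5 and 6.2 of [WF26]. The gap lies in the Back condition of their Lemma 5.11. Its verification assumes that a world created in Step 2-1 was created for the group under consideration. However, a world created as a $\{1,2\}$-successor is never given the $\{1,3\}$-successors that it may need. Their separate construction for two agents is not affected by this example.

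**Proposition 5.3.** For every $m\ge1$, there is an $\mathcal L_{\mathbf D}$-formula of depth two that has uniform interpolants omitting $p$ in $\mathcal L_{\mathbf D}$, and the least depth of these interpolants is $m$.

*Proof.* Let $B_j$ be $\{1,2\}$ for even $j$ and $\{1,3\}$ for odd $j$. Let $\xi=q_0\wedge\Box\bigwedge_{j<l\le m}\neg(q_j\wedge q_l)$, and put
$$\phi_m=\xi\wedge p\wedge\Box\Big(\neg(p\wedge q_m)\wedge\bigwedge_{j<m}\big(p\wedge q_j\to\mathbf D_{B_j}(q_{j+1}\to p)\big)\Big).$$
Define $\eta_m=\bot$ and $\eta_j=\mathbf D_{B_j}(q_{j+1}\to\eta_{j+1})$.

By downward induction on $j$, $\phi_m\vDash\Box(p\wedge q_j\to\eta_j)$. So $\phi_m\vDash\xi\wedge\eta_0$. Conversely, a model of $\xi\wedge\eta_0$ becomes a model of $\phi_m$ when $p$ is interpreted as $\bigvee_j(q_j\wedge\eta_j)$. Hence $\xi\wedge\eta_0$ is a uniform interpolant of depth $m$, and every uniform interpolant is equivalent to it.

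For the lower bound, take worlds $u_0,\dots,u_m,v_0,\dots,v_{m-1}$, with $q_j$ true exactly at the worlds with subscript $j$. Let $R_2$ be the least equivalence relation that joins $u_j$ to $u_{j+1}$ and $v_j$ to $v_{j+1}$ for even $j$. Define $R_3$ likewise for odd $j$, and let the other relations be universal. Then $\xi\wedge\eta_0$ holds at $v_0$ and fails at $u_0$. By induction on $k$, as in Lemma 5.1, $u_j$ and $v_j$ agree on formulas of depth $k$ whenever $j+k\le m-1$. So depth $m$ is necessary. ∎

### 5.2 The classification

By Section 4, the question is exactly when local fixed points can be eliminated.

**Lemma 5.4.** If $\mathsf L$ is not hierarchical, then some local formula is not expressible in $\mathcal L_{\mathbf C}$.

*Proof.* One of the following three cases applies. In each model, the agents not mentioned have the universal relation, which meets every condition in Table 1.

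**Case 1: a deep agent $i$ belongs to incomparable groups $B_1$ and $B_2$.** Choose $j_1\in B_1\setminus B_2$ and $j_2\in B_2\setminus B_1$. In a line model, give these two agents the two equivalence relations from Proposition 5.2. The local formula $\nu x.(q\wedge\mathbf D_{B_1}x\wedge\mathbf D_{B_2}x)$ holds only at $\infty$. By Lemma 5.1, it is not expressible.

**Case 2: a group $B$ contains a deep agent and an agent $j$ that is not deep.** In a line model, let $R_j$ be reflexive and join all consecutive numbers in both directions. This meets the conditions in the first four rows. The local formula $\nu x.(q\wedge\mathbf D_Bx)$ holds only at $\infty$, and Lemma 5.1 applies again.

**Case 3: some agent $j$ is deep but not Euclidean.** Take the worlds $\mathbb N\cup\{\infty_0,\infty_1\}$, with $q$ true at the even numbers and at $\infty_0$, and all other atoms false. Under $R_j$, each number $m$ sees $0,\dots,m$, while $\infty_0$ and $\infty_1$ see everything. This is a preorder. The local formula
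$$\nu x.\hat{\mathbf K}_j\big(q\wedge\hat{\mathbf K}_j(\neg q\wedge x)\big)$$
holds at $\infty_0$ and $\infty_1$ and at no number.

However, each $m\ge2k$ agrees with $\infty_{m\bmod2}$ on $\mathcal L_{\mathbf C}$-formulas of depth at most $k$. Indeed, every modality is either universal or the same as $\mathbf K_j$. By induction, a formula $\psi$ of depth less than $k$ that holds somewhere also holds at a number below $2k$. So $\hat{\mathbf K}_j\psi$ has the same value at all $m\ge2k$ and at both $\infty_0$ and $\infty_1$. ∎

**Lemma 5.5.** If $\mathsf L$ is hierarchical, then every local formula in a vocabulary $\tau$ is equivalent to an $\mathcal L_{\mathbf D}$-formula in $\tau$.

*Proof.* Let $i$ be deep. In any $\mathsf L$-model, the relations $R_B$ with $i\in B$ form a chain $Q_1\subseteq\dots\subseteq Q_k$. Each of them is an intersection of Euclidean relations, and so is Euclidean. For a finite set $P$ of atoms, define colourings
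$$f_0(u)=V(u)\cap P,\qquad f_j(u)=\big(f_{j-1}(u),\ f_{j-1}[Q_j(u)],\ f_{j-1}[Q_j^2(u)]\big).$$
The number of colours of $f_k$ is bounded by some $h$ that depends only on $k$ and $|P|$.

We show by induction on $j$ that having the same $f_j$-colour is a bisimulation for $Q_1,\dots,Q_j$. Let $f_j(u)=f_j(u')$ and $v\in Q_l(u)$, where $l\le j$. There is $v'\in Q_l(u')$ with $f_{j-1}(v')=f_{j-1}(v)$. For $l<j$ this is the inductive hypothesis, and for $l=j$ it follows from the second component of $f_j$. Since $v\in Q_j(u)$, Fact 2.4 shows that the last two components of $f_j(v)$ both equal the last component of $f_j(u)$. The same holds for $v'$ and $u'$. So $f_j(v)=f_j(v')$.

Now let $\beta(x)\in\mathcal L^i_\mu$ be free of fixed points and positive in $x$, with its other atoms in $P$. Each approximant $\beta^l(\top)$ defines a union of $f_k$-colour classes, so the approximants stabilize within $h$ steps. Hence $\nu x.\beta\equiv\beta^h(\top)$. This equivalence holds under every valuation, so we can use it to remove all fixed points from the inside out. No new literal or group is introduced. ∎

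**Theorem 5.6.** For every system $\mathsf L$, the following are equivalent:

1. $\mathsf L$ is hierarchical;
2. $\mathcal L_{\mathbf D}$ has uniform interpolation;
3. $\mathcal L_{\mathbf D}$ is closed under forgetting;
4. $\mathcal L_{\mathbf D}$ has uniform Lyndon agent interpolation.

*Proof.* Item 1 implies items 3 and 4 by Theorem 4.3 and Lemma 5.5, and each of these implies item 2. If item 2 holds, then $\mathcal L_{\mathbf D}$ expresses all local formulas by Theorem 4.4. So item 1 holds by Lemma 5.4. ∎

**Corollary 5.7.**

1. If all nonempty sets are groups, then $\mathcal L_{\mathbf D}$ has uniform interpolation iff no agent is deep, or $n\le2$ and all agents are Euclidean.
2. If all agents are Euclidean, then $\mathcal L_{\mathbf D}$ has uniform interpolation iff any two groups are disjoint or comparable.

By item 2, the classical language with $\mathbf K_1,\dots,\mathbf K_n$ and the single operator $\mathbf D_{\mathcal A}$ has uniform interpolation over $\mathsf{K45}$, $\mathsf{KD45}$, and $\mathsf{S5}$ for every $n$.

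## 6 Uniform Interpolation with Propositional Common Knowledge

Common knowledge has no finite radius, so Lemma 4.2 does not apply to it. We replace it with fresh atoms and constrain these atoms near the root. We then choose the values of $p$ far from the root so that the fresh atoms get their intended meaning.

**Theorem 6.1.** In every system, $\mathcal L^{\mathbf{PC}}_{loc}$ is closed under forgetting.

*Proof.* Let $\phi\in\mathcal L^{\mathbf{PC}}_{loc}$ and $p\in P=\mathcal P(\phi)$. The letter $a$ ranges over minterms of $P$, and $b$ over minterms of $P\setminus\{p\}$. The *lifts* of $b$ are $b\wedge p$ and $b\wedge\neg p$. We use auxiliary atoms $c_a$ and $e_b$ from outside $\mathcal P$, which are discarded at the end.

Each $\mathbf C\beta$ in $\phi$ is equivalent to a conjunction of formulas $\neg\hat{\mathbf C}a$. So $\phi\equiv\phi_0[\hat{\mathbf C}a/c_a]$ for a local formula $\phi_0$. Let $r$ be a radius of $\phi_0$.

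**Step 1: the interpolant.** Let $W$ be the finite set of nonempty words over $\mathcal G$ of weight at most $r+1$ and length at most $2r+2$. For $w=B_1\cdots B_m$, write $\langle w\rangle=\hat{\mathbf D}_{B_1}\cdots\hat{\mathbf D}_{B_m}$. Let $\gamma$ be the conjunction of the following formulas, for all $a$, $b$, and $i$:

- (C1) $\hat{\mathbf K}_i(a\vee c_a)\to c_a$;
- (C2) $e_b\leftrightarrow c_{b\wedge p}\vee c_{b\wedge\neg p}$;
- (C3) $c_a\to\bigvee_{w\in W}\langle w\rangle a\ \vee\bigvee_{w\in W,\ \mathrm{wt}(w)=r+1}\langle w\rangle c_a$.

Let $\phi_1$ be the local formula saying that $\phi_0$ holds and that $\gamma$ holds at all worlds within distance $4r+2$. By Theorem 4.3, there is a local result $\theta_1$ of forgetting $p$ and all the $c_a$ in $\phi_1$. Put $\theta=\theta_1[\hat{\mathbf C}b/e_b]$. Its atoms lie in $P\setminus\{p\}$.

**Step 2: $\phi\vDash\theta$.** In an $\mathsf L$-model of $\phi$, interpret $c_a$ as $\hat{\mathbf C}a$ and $e_b$ as $\hat{\mathbf C}b$. Then (C1) and (C2) hold everywhere. For (C3), take a nonempty path to an $a$-world. If its weight is at most $r+1$, Lemma 3.9(1) gives the first disjunction. Otherwise a proper prefix has weight exactly $r+1$ and ends in a $c_a$-world, and Lemma 3.9(1) gives the second. So $\phi_1$ holds, and hence so do $\theta_1$ and $\theta$.

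**Step 3: choosing $p$ far from the root.** Let $(M',s')$ be an $\mathsf L$-model of $\theta$, and interpret $e_b$ in it as $\hat{\mathbf C}b$. By the choice of $\theta_1$, some $\mathsf L$-model $(N,s)$ of $\phi_1$ is collectively bisimilar to $(M',s')$ except on $p$ and the $c_a$. The tree model $T=T(N)$ has the following properties, by Lemmas 3.4, 3.6, and 3.9(1).

- The root satisfies $\phi_0$, and every node of $T_{\le2r+1}$ satisfies $\gamma$.
- Every node satisfies $e_b\leftrightarrow\hat{\mathbf C}b$.
- If $x$ satisfies $\langle w\rangle\psi$, then $\psi$ holds at a descendant of $x$ reached by children along $w$. The indices of these children can be chosen freely.

Call a node a *gate* if it lies outside $T_{\le r}$ and its parent lies inside. Gates have weight $r+1$. Let $y$ be a proper descendant of a gate $g$, and let $b$ be true at $y$. Then $e_b$ holds at $g$. By (C2), $c_a$ holds at $g$ for at least one lift $a$ of $b$. Reset $p$ at $y$ as follows.

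- If there is only one such lift, make it true at $y$.
- If there are two, make $p$ true at $y$ iff the child of $g$ on the path to $y$ has an even index.

Call the resulting model $T'$. We will show that
$$T',x\vDash\hat{\mathbf C}a\iff T,x\vDash c_a\qquad\text{for all }x\in T_{\le r}.\tag{2}$$
This suffices. Indeed, interpret $c_a$ in $T'$ as $\hat{\mathbf C}a$. By (2), $T$ and $T'$ then agree on $T_{\le r}$, so $\phi_0$ holds at the root of $T'$ by Lemmas 3.9(2) and 3.10. Hence $T'\vDash\phi$. After the auxiliary atoms are discarded, $T'$ is collectively $\{p\}$-bisimilar to $(M',s')$.

**Step 4: (2) from right to left.** Let $c_a$ hold at $x$ in $T$. By (C3), $x$ has a proper descendant $y\in T_{\le2r+1}$ such that, in $T$, either $y$ satisfies $a$, or $y$ satisfies $c_a$ and lies outside $T_{\le r}$.

If $y$ satisfies $a$ and is not a proper descendant of a gate, then it still satisfies $a$ in $T'$, and we are done. In all other cases, $y$ is at or below a gate $g$ that lies below $x$. Applying (C1) upwards from $y$ shows that $c_a$ holds at $g$.

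Let $a$ be a lift of $b$. By (C2), $g$ satisfies $\hat{\mathbf C}b$. So $g$ has proper descendants satisfying $b$ both through a child of even index and through a child of odd index. One of them satisfies $a$ in $T'$, and it is reachable from $x$.

**Step 5: (2) from left to right.** Let $h$ send each proper descendant of a gate to that gate, and fix all other nodes. We first show that
$$uR_iv\ \text{ and }\ h(u)\ne h(v)\quad\Longrightarrow\quad h(u)R_ih(v).\tag{3}$$
The tree path from $u$ to $v$ consists of $E_i$-edges and passes through $h(u)$ and then $h(v)$. If it has length one, then $h$ fixes $u$ and $v$. This covers the agents that are not deep, and the pairs in $E_i$. In the $\mathsf{K4}$ and $\mathsf{S4}$ rows, the path descends, and so does its part from $h(u)$ to $h(v)$.

In the Euclidean rows, we have $h(u)\approx h(v)$. If $h(u)\ne u$, the path contains the edge between $h(u)$ and its parent, so $h(u)\in\operatorname{ran}E_i$. The same applies to $v$. Thus the range conditions of Table 1 pass from $u,v$ to $h(u),h(v)$, and (3) follows.

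Now let $x=x_0,\dots,x_k$ be a path with $k\ge1$ and $T',x_k\vDash a$. Apply $h$ to it and delete the steps whose two ends coincide. By (3), this gives a path from $x$ to $h(x_k)$ within $T_{\le r+1}$, where (C1) holds. There are three cases.

- If $h(x_k)\ne x_k$, then $c_a$ holds at the gate $h(x_k)$, by the way $p$ was reset. By (C1), it holds at $x$.
- If $h(x_k)=x_k$ and the new path is nonempty, then $x_k$ satisfies $a$ in $T$. By (C1), $c_a$ holds at $x$.
- If the new path is empty, then every $x_j$ equals $x$, because $h^{-1}(x)=\{x\}$. So $x$ has a loop and satisfies $a$ in $T$, and (C1) again gives $c_a$.

This proves (2), and with it the theorem. ∎

**Theorem 6.2.** The language $\mathcal L_{\mathbf{PC}}$ has uniform interpolation iff $\mathsf L$ is hierarchical, and in that case it is closed under forgetting. In particular, $\mathsf{K45}_n\mathbf{DPC}$, $\mathsf{KD45}_n\mathbf{DPC}$, and $\mathsf{S5}_n\mathbf{DPC}$ have uniform interpolation iff $n\le2$.

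*Proof.* If $\mathsf L$ is hierarchical, apply Lemma 5.5 with the formulas $\mathbf C\beta$ treated as atoms. This shows that $\mathcal L_{\mathbf{PC}}$ expresses $\mathcal L^{\mathbf{PC}}_{loc}$ without new atoms, so Theorem 6.1 applies. The converse follows from Theorem 4.4 and Lemma 5.4. ∎

## 7 Conclusion

Over the modal cube, uniform interpolation with distributed knowledge holds exactly in the hierarchical systems, with or without propositional common knowledge. In every other system, the local fixed points are precisely what is missing. Table 2 lists the cases in which all agents have the same logic.

| Logic | All groups | Singletons and $\mathcal A$ | Arbitrary $\mathcal G$ |
|---|---|---|---|
| $\mathsf K,\mathsf D,\mathsf T,\mathsf{KB},\mathsf{DB},\mathsf{TB}$ | yes | yes | yes |
| $\mathsf{K5},\mathsf{KD5},\mathsf{K45},\mathsf{KD45},\mathsf{KB5},\mathsf{S5}$ | iff $n\le2$ | yes | iff any two groups are disjoint or comparable |
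| $\mathsf{K4},\mathsf{KD4},\mathsf{S4}$ | no | no | no |

*Table 2: Uniform interpolation for $\mathcal L_{\mathbf D}$ and $\mathcal L_{\mathbf{PC}}$. The languages $\mathcal L_{loc}$, $\mathcal L^{\mathbf{PC}}_{loc}$, and $\mathcal L_\mu$ have the property in every cell.*

Two questions remain. Our construction passes through monadic second-order logic, and we have not obtained useful bounds on the size or depth of interpolants in hierarchical systems. We also do not know whether it is decidable if a given formula of $\mathsf{S5}_3\mathbf D$ has a uniform interpolant without fixed points.

## A Deferred proofs

**Proof of Fact 2.4.** Let $uRv$. Euclideanness gives $vRv$, and clearly $R(v)\subseteq R^2(u)$. If $uRw$ and $wRt$, then $wRv$ and hence $vRt$. So $R(v)=R^2(u)$. Applying this to the pair $(v,v)$ gives $R(v)=R^2(v)$. It follows that $R^3\subseteq R^2$. For transitive relations, the last assertion is trivial. ∎

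**Proof of Fact 2.5.** The first and third assertions can be read off Table 1. The second is immediate except in the $\mathsf{K5}$, $\mathsf{K45}$, and $\mathsf{KB5}$ rows.

Let $E$ be Euclidean, $u\approx v$, and $v\in\operatorname{ran}E$. By Fact 2.4, $E^2$ is constant on $\approx$-classes, so $v\in E^2(v)=E^2(u)$. If $u\in\operatorname{ran}E$, or if $E$ is transitive, then $E^2(u)\subseteq E(u)$, and so $uEv$. This covers the first two of these rows. For $\mathsf{KB5}$, a symmetric Euclidean relation is an equivalence relation on its domain. ∎

**Proof of Lemma 3.4.** We use induction on formulas in negation normal form, for all vocabularies and valuations at once. Literals are preserved by the Literals condition, diamonds by Forth, and boxes by Back. For a least or greatest fixed point in $x$, add $x$ to the vocabulary. By induction on ordinals, $\rho$ carries each approximant in $M$ into the corresponding approximant in $M'$. So it carries the fixed point into the fixed point. ∎

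**Proof of Lemma 3.7.** Let $\tau_j=(\Sigma_j,X_j)$, and let $\rho$ witness the hypothesis. Define a transition system $N$ on the disjoint union of $\rho$, $M_1$, and $M_2$, pointed at $(s_1,s_2)$. The copies of $M_1$ and $M_2$ keep their relations and valuations. A pair $(u_1,u_2)\in\rho$ has the following $B$-successors:

- if $B$ meets $X_1\cap X_2$, all $(v_1,v_2)\in\rho$ such that $v_j\in R^{M_j}_{B\cap X_j}(u_j)$ for $j=1,2$;
- if $B\subseteq X_j\setminus X_{3-j}$, all members of $R^{M_j}_B(u_j)$ in the copy of $M_j$.

An atom on which $u_1$ and $u_2$ agree has the same value at the pair. For any other atom, let $\ell$ be its literal that is true at $u_1$ and false at $u_2$. Then $\ell\notin\Sigma_1\cap\Sigma_2$. Make $\ell$ true at the pair iff $\ell\in\Sigma_1$. In this way, the literals of $\Sigma_1$ pass from $u_1$ to the pair, and those of $\Sigma_2$ pass from the pair to $u_2$.

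Let $\pi_j$ be the $j$-th projection on $\rho$ and the identity on $M_j$. Item 1 of Lemma 3.6 holds for $X_j$ by construction. For item 2 at a pair, let $B\subseteq X_j$ be a group and $v_j\in R^{M_j}_B(u_j)$. If $B$ misses $X_{3-j}$, the second clause gives the required successor. Otherwise $B\cap X_{3-j}$ is a group contained in $X_1\cap X_2$, and Forth or Back for $\rho$ gives a partner $v_{3-j}$ as in the first clause. By Lemma 3.6, $T(N)$ is the required model. ∎

**Proof of Lemma 3.9.** For item 1, cut $w$ optimally into blocks. No deep agent belongs to all letters of two consecutive blocks. For each block of length at least two, choose a deep agent $i$ that belongs to all its letters. By Fact 2.4, we can replace the block with $\{i\}$ or $\{i\}\{i\}$ and keep its endpoints. In the new word, adjacent letters from different blocks share no deep agent. So every factorization must cut between them, and the weight is unchanged.

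For item 2, let $xR_iy$ with $x\ne y$. The tree path from $x$ to $y$ consists of $E_i$-edges, and it has length one unless $i$ is deep. So the label of $y$ is a prefix of the label of $x$ followed by at most one block. Hence $\mathrm{wt}(y)\le\mathrm{wt}(x)+1$.

For item 3, the set $T_{\le r}$ is closed under parents, so it contains the tree path between any two of its nodes. By Table 1, whether $(x,y)\in\mathrm{cl}_i(E_i)$ depends only on this path and on whether $x$ and $y$ have incoming or outgoing $E_i$-edges. Whether a loop is added at $x$ depends only on the same information about $x$. ∎

**Proof of Lemma 3.10.** We use induction on Definition 2.3. Atoms have radius $0$, Boolean connectives take the maximum, and $\mathbf D_B$ adds one. Let $\alpha\in\mathcal L^i_\mu$ with $i$ deep, and let the formulas $\bar\psi$ have radius $r$. The truth of $\alpha(\bar\psi)$ at $s$ depends only on the frame restricted to $R_i^*(s)$ and the values of $\bar\psi$ there. By Fact 2.4, this set lies within distance two of $s$. So $r+2$ is a radius of $\alpha(\bar\psi)$. ∎
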